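# Exact Bit Loading under Linear Rate Constraints in Time Independent of the Number of Bits

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Chung and Kim solved the margin adaptive (MA) and rate adaptive (RA) bit loading problems on $N$ subcarriers in $O(N\log N)$ time by rounding continuous solutions. Their problems have one coupling constraint. For the same power function, we solve both problems exactly under spectral masks and any $m$ linear rate constraints with integer coefficients. If the constraint matrix, including the throughput row for RA, is totally unimodular, our deterministic method takes $O(N\log(m+1))+(m+1)^{O(1)}$ operations. For an arbitrary matrix with entries at most $\Delta$ in absolute value, it takes $O(Nm\log(2m\Delta))+(2m\Delta)^{O(m^2)}$ operations. These bounds assume that subcarriers are grouped by their columns, and they count arithmetic, rounding and base-2 exponent operations at unit cost. They do not depend on the rates, masks, power budget or channel gains, and they are linear in $N$ for fixed $m$ and $\Delta$.

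Keywords: Bit Loading, Multicarrier System, Water-filling, Totally Unimodular Matrix, Proximity, Computational Complexity

## 1. Introduction

A multicarrier transmitter must decide how many bits each of its $N$ subcarriers carries. The MA problem asks for the least power that delivers a given rate, and the RA problem asks for the greatest rate within a given power. Chung and Kim [1, Theorems 3 and 7] showed that both can be solved by rounding each coordinate of the continuous optimum up or down. This takes $O(N\log N)$ time, however many bits are assigned. For these two problems, Campello [2] had already obtained $O(N)$ time. The reduction of Schoot Uiterkamp, Gerards and Hurink [3] gives rate-independent bounds for MA under box, partition, nested and laminar constraints. It relies on the fact that, under such constraints, optimality can be tested by moving one bit between two subcarriers.

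This test fails when rate constraints cross, as with flow conservation in a multi-hop network, overlapping windows, or simultaneous limits per band and per time slot. Rounding up or down fails as well (Section 2). One can then use methods for separable convex integer programs, such as that of Hochbaum and Shanthikumar [4] for totally unimodular (TU) matrices, or that of Eisenbrand et al. [5] for few rows and small entries. Their running times grow with the logarithm of the rates, and for convex costs accessed only through comparisons such growth is unavoidable [6]. Bounds free of the rates are known for linear costs [7, 8] and for continuous separable quadratic costs [9, 10]. Frank and Murota [11] obtained such a bound for integer flows that are lexicographically min-max, but those flows need not minimize power. We know of no such bound for minimum power under general network or TU constraints.

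The goal of this study is to obtain these bounds while keeping the dependence on $N$ linear. Theorems 2 and 4 solve MA and RA under $m$ integer rate constraints in the following number of operations, in the model specified in Section 2.

| Constraint matrix | Operations |
|---|---|
| totally unimodular | $O(N\log(m+1))+(m+1)^{O(1)}$ |
| entries in $\{-\Delta,\dots,\Delta\}$ | $O(Nm\log(2m\Delta))+(2m\Delta)^{O(m^2)}$ |

Thus the $O(N\log N)$ bound of [1] extends from one constraint to any $N^{c}$ TU constraints, for an absolute constant $c>0$. The linear bound of [2] extends to every fixed number of constraints with bounded coefficients.

The new steps are two proximity theorems (Theorems 1 and 3), which locate the discrete optima near points computed by linear programming, and an implementation that avoids sorting the subcarriers. Several ingredients are borrowed. Splitting a gain into exponent and mantissa is the idea behind [2]. Our water-filling procedure is a variant of lexicographic optimization [11, 12], whose connection with sums of exponentials is familiar from penalty methods [13]. The refinement step is the proximity scaling of [4], and the exchange arguments follow [4, 14].

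Section 2 formulates the problems. Sections 3 and 4 treat MA and RA, respectively, and Section 5 concludes.

## 2. Bit Loading Problems

Let $S=\{1,\dots,N\}$. As in [1], carrying $x_i$ bits on subcarrier $i$ requires the power

$$f_i(x_i)=a_i(2^{x_i}-1), \tag{1}$$

where $a_i$ is the SNR gap divided by the gain to noise ratio. Rational data can be scaled, so we take the $a_i$ to be positive integers and the power budget $P$ to be a nonnegative integer. Let $A$ be an integer $m\times N$ matrix with first row $A_1$ and entries at most $\Delta\ge1$ in absolute value. Let $b^-,b^+\in\mathbb Z^m$ be rate bounds and let $u\in\mathbb Z_{\ge0}^N$ be the spectral mask.

**Problem MA(A):**

$$\min \sum_{i\in S} f_i(x_i)\quad \text{s.t.}\quad b^-\le Ax\le b^+,\quad 0\le x\le u,\quad x\in\mathbb Z^N .$$

**Problem RA(A):**

$$\max\ A_1x\quad \text{s.t.}\quad \sum_{i\in S} f_i(x_i)\le P,\quad b^-\le Ax\le b^+,\quad 0\le x\le u,\quad x\in\mathbb Z^N .$$

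The problems of [1] are the case $A=(1,\dots,1)$, with bounds chosen large enough to be inactive where none are wanted. The three crossing systems mentioned in the introduction are TU. A block of tones that must share one constellation gives a non-TU example: it acts as one subcarrier whose coefficient is the number of tones.

**Remark:** The rounding rule of [1] does not extend to TU matrices. For $k\ge3$, impose $x_i+x_i'=1$ for $i=1,\dots,k$ and $x_0-\sum_{i=1}^k x_i=0$. Take $a_0=1$, $a_i=4\cdot2^k$, $a_i'=5\cdot 2^k$, and masks equal to $k$. Raising $x_0$ from $r<k$ to $r+1$ changes the power by $2^r-2^k<0$, so the integer optimum has $x_0=k$. By symmetry and strict convexity, the continuous optimum has $x_1=\dots=x_k=\sigma$. The derivative in $\sigma$ is a positive multiple of $2^k(4\cdot2^\sigma-5\cdot2^{1-\sigma})+2^{k\sigma}$, which is positive at $\sigma=2/3$. Hence the continuous optimum has $x_0<2k/3$.

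**Model of computation.** We count additions, subtractions, multiplications, divisions, comparisons, memory accesses, and evaluations of $\lfloor\cdot\rfloor$, $\lfloor\log_2\cdot\rfloor$ and integer powers of 2. The method of [1] also uses logarithms and rounding. The matrix is given by its distinct columns and a column label for each subcarrier. If it is given as an array, radix sorting produces this form in $O(m(N+\Delta))$ further operations.

We use two standard algorithms.

* A linear program (LP) with an integer constraint matrix and rational data can be solved with a number of operations polynomial in the encoding length of the matrix alone, on numbers of polynomial length [7]. For a bounded LP, lexicographic optimization then gives an optimal vertex.
* An element of given rank among $n$ elements can be selected in $O(n)$ operations [15]. By recursive splitting, $q$ given ranks can be selected in $O(n\log(q+1)+q)$ operations.

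**Groups and circuits.** Let $B$ be the matrix of distinct columns of $A$, indexed by $J$. Let $S_j$ be the group of subcarriers with column $j$, and put $U_j=\sum_{i\in S_j}u_i$. We work with the group totals $y_j=\sum_{i\in S_j}x_i$ and with $m$ further coordinates $y_I$ that record the row values. With $d=|J|+m$, define

$$Y=\{y=(y_J,y_I)\in\mathbb R^d:\ By_J=y_I,\ \ 0\le y_j\le U_j\ (j\in J),\ \ b^-\le y_I\le b^+\}.$$

Let $\kappa\ge1$ be an integer bound on the absolute values of the subdeterminants of $A$, and put $D=d\kappa\ge2$. A TU matrix has at most $m^2+m+1$ distinct columns [16], and we take $\kappa=1$ for it. In general $|J|\le(2\Delta+1)^m$, and we take $\kappa=(m\Delta)^m$. Therefore

$$D=O(m^2)\ \text{ if $A$ is TU},\qquad D=(2m\Delta)^{O(m)}\ \text{ in general}. \tag{2}$$

A *circuit* is a nonzero integer vector $g$ in the kernel of $[B\ \ {-I}]$ that has minimal support and coprime entries. Cramer's rule gives $\|g\|_\infty\le\kappa$, so $\|g\|_1\le D$. We write $J^+(g)=\{j\in J:g_j>0\}$ and $J^-(g)=\{j\in J:g_j<0\}$. For any $y,y'\in Y$ there is a *conformal decomposition* [17]

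$$y'-y=\sum_g\alpha_g\,g,\qquad \alpha_g>0, \tag{3}$$

into at most $d$ circuits, in which every nonzero $g_j$ has the sign of $y'_j-y_j$. We use three consequences repeatedly.

* If $0\le\beta_g\le\alpha_g$, then $y+\sum\beta_gg$ and $y'-\sum\beta_gg$ lie coordinatewise between $y$ and $y'$, and so belong to $Y$.
* $\|\sum\beta_gg\|_\infty\le D\max_g\beta_g$.
* If $\alpha_g\ge1$, then $y'-g$ is strictly closer to $y$ than $y'$ is. Here and below, "closer" refers to the $\ell_1$ norm.

**Bits and levels.** Write $a_i=\mu_i2^{e_i}$ with $e_i=\lfloor\log_2a_i\rfloor$ and $1\le\mu_i<2$. For $1\le k\le u_i$, the $k$th bit of subcarrier $i$ costs $\mu_i2^{e_i+k-1}$. We call $e_i+k-1$ its *level*. A cost is stored as a level and a mantissa $\mu_i$, so costs can be compared without being expanded.

Order the bits of group $j$ by cost, breaking ties by subcarrier index, and let $c_j(k)$ be the cost of the bit in *position* $k$. This order is used in the analysis but is never computed in full. The cheapest way to load $y_j$ bits on the group is to take its first $y_j$ bits. Thus MA(A) amounts to minimizing

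$$F(y)=\sum_{j\in J}\sum_{k=1}^{y_j}c_j(k)$$

over $Y\cap\mathbb Z^d$. The function $F$ is separable and convex on integer points. For real $t$, define the water-filling functions

$$W_j(t)=\sum_{i\in S_j}\min\{u_i,\max\{0,t-e_i\}\}.$$

They are nondecreasing and piecewise linear, with the $2N$ integer *breakpoints* $e_i$ and $e_i+u_i$. If $t_{\min}$ and $t_{\max}$ are the extreme breakpoints, then $W_j(t_{\min})=0$ and $W_j(t_{\max})=U_j$.

**Lemma 1:** For every integer $t$ and every $j\in J$:

(a) $c_j(k)<2^t$ if and only if $k\le W_j(t)$;

(b) $W_j(t+1)-W_j(t)\le N$;

(c) $c_j(k+N)\ge2c_j(k)$ whenever $1\le k\le U_j-N$.

**Proof:** The number $W_j(t)$ counts the bits of level below $t$, which gives (a). Each subcarrier has at most one bit at each level, which gives (b). Two of the $N+1$ bits in positions $k,\dots,k+N$ belong to the same subcarrier, and the later one costs at least twice the earlier one. This gives (c). □

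Written in full, a cost may have exponentially many digits. The next lemma, an elementary substitute for the preprocessing of [18], avoids such numbers.

**Lemma 2:** Let $E=\max_ie_i$. Any $n$ bit costs can be replaced, in $O(n\log 2n)$ operations, by numbers of length $O(n(E+\log D))$ so that the sign of every integer linear combination with coefficient vector of $\ell_1$ norm at most $4D^2$ is preserved.

**Proof:** Let $G=E+\lceil\log_2(4D^2)\rceil+1$. Sort the levels, shift the least one to zero, and shorten every gap longer than $G$ to $G$. Keep the mantissas. The gaps of length at least $G$ divide the costs into clusters, and each cluster has been multiplied by a positive factor.

In a combination, a cluster with least level $t$ contributes an integer multiple of $2^{t-E}$. All lower clusters together contribute less than $4D^2\,2^{t-G+1}\le2^{t-E}$ in absolute value. So both before and after the replacement, the sign is that of the highest cluster with a nonzero contribution. □

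## 3. Transform Method for MA Problem

### 3.1 Water-filling Solution for MA Problem

We do not compute the minimizer of the continuous relaxation. Instead, we lower a common water level as far as the constraints allow, and freeze each group when it blocks further progress.

Call $h\in\mathbb R^J$ *admissible* if some $y\in Y$ satisfies $y_J\le h$. This is an LP feasibility test. A frozen group $j$ has a fixed integer level $t_j$. Let $h(t)$ be the vector with entries $W_j(t_j)$ for frozen groups and $W_j(t)$ for the others.

**[Algorithm WF for the Problem MA(A)]**

Input: $Y\ne\varnothing$, with no group frozen.

While some group is unfrozen, do the following round.

1. Find the least integer $\tau\ge t_{\min}$ for which $h(\tau)$ is admissible.
2. If $\tau=t_{\min}$, freeze every remaining group $j$ with $t_j=\tau$ and exit the loop.
3. Set $h\leftarrow h(\tau)$ and examine the unfrozen groups $j$ in turn. Replace $h_j$ by $W_j(\tau-1)$ if this keeps $h$ admissible. Otherwise freeze $j$ with $t_j=\tau$.

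Output: the levels $t_j$, and a point $w\in Y$ with $w_j\le W_j(t_j)$ for all $j\in J$.

**Lemma 3:** Algorithm WF ends within $d$ rounds, and the point $w$ exists. If $t_j>t_{\min}$, then no $y\in Y$ satisfies

$$y_j\le W_j(t_j-1)\quad\text{and}\quad y_k\le W_k(\max\{t_k,t_j-1\})\ \text{ for all } k\in J\setminus\{j\}. \tag{4}$$

**Proof:** Initially $h(t_{\max})$ is admissible. Step 3 freezes at least one group, since $h(\tau-1)$ was not admissible at the start of the round. Afterwards the updated vector $h(\tau-1)$ is admissible. Hence $\tau$ strictly decreases from round to round, and the first assertion follows.

Consider the failed test that froze $j$. A group $k$ frozen before this test had the bound $W_k(t_k)$, with $t_k\ge t_j$. A group not yet examined in this round had the bound $W_k(t_j)$, and it ends with $t_k\le t_j$. A group already lowered in this round had the bound $W_k(t_j-1)$, and it ends with $t_k\le t_j-1$. In every case the bound in the failed test was at least the bound in (4). □

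**Theorem 1:** If MA(A) is feasible, it has an optimal solution $z\in Y\cap\mathbb Z^d$ with

$$\|z-w\|_\infty\le DN(\lceil\log_2D\rceil+2)\le2D^2N .$$

**Proof:** Let $z$ be an optimal solution closest to $w$, and decompose $z-w$ as in (3). Put $H=\lceil\log_2D\rceil+1$. It suffices to prove that every $\alpha_g<N(H+1)$. Suppose that some $\alpha_g\ge N(H+1)$. Then $z-g$ is feasible and closer to $w$, so we reach a contradiction once we show that $F(z-g)\le F(z)$.

This is clear if $J^-(g)$ is empty, because no bit is then added. Otherwise choose $j\in J^-(g)$ with the greatest level $t=t_j$. Since $W_j(t)\ge w_j>z_j\ge0$, we have $t>t_{\min}$. The point $y=w+Ng$ belongs to $Y$, and Lemma 1(b) gives

$$y_j\le W_j(t)-N\le W_j(t-1).$$

By Lemma 3, some $k\in J$ has $y_k>W_k(\max\{t_k,t-1\})$. As $w_k\le W_k(t_k)$, this $k$ lies in $J^+(g)$. Using Lemma 1(b) again,

$$z_k\ge y_k+(\alpha_g-N)g_k>W_k(t-1)+NH\ge W_k(t-1+H).$$

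Thus $c_k(z_k)\ge2^{t-1+H}\ge D\,2^t$ by Lemma 1(a).

Passing from $z$ to $z-g$ removes this bit and adds at most $\|g\|_1\le D$ bits. A bit added to a group $j'\in J^-(g)$ has position at most

$$z_{j'}+|g_{j'}|\le w_{j'}\le W_{j'}(t_{j'})\le W_{j'}(t),$$

so it costs less than $2^t$. Hence $F(z-g)<F(z)$. □

### 3.2 Transform Method for MA Problem

A *box* is a system of integer bounds $\ell_j\le y_j\le r_j$ for $j\in J$, with $0\le\ell_j\le r_j\le U_j$. Its *width* is $\max_j(r_j-\ell_j)$, and its *bits* are those in positions $\ell_j+1,\dots,r_j$. A box is *valid* if it contains an optimal solution whenever MA(A) is feasible. Theorem 1 supplies a valid box of width at most $4D^2N$.

**Lemma 4:** Given a valid box of width $K\ge4D$, one can find a valid box of width at most $K/2$ inside it, or detect infeasibility. This requires at most $8D$ values $c_j(k)$ from each group, and $D^{O(1)}$ further operations.

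**Proof:** Let $\delta=\lfloor K/(4D)\rfloor\ge K/(8D)$. Divide the positions of each group in the box into at most $8D$ consecutive blocks of length at most $\delta$. Let $\tilde c_j(k)$ be the cost of the last bit of the block containing $k$. Then

$$c_j(k)\le\tilde c_j(k)\le c_j(k')\qquad\text{whenever } k+\delta-1\le k'\le U_j. \tag{5}$$

Over the real points of $Y$ in the box, minimize the separable convex function whose $j$th term has slope $\tilde c_j(k)$ on $[k-1,k]$. This is an LP with one variable per block. Before solving it, replace the slopes as in Lemma 2, which preserves their order. If the LP is infeasible, so is MA(A). Otherwise let $\tilde y$ be its solution.

Assume that MA(A) is feasible. Let $z$ be an optimal solution in the box closest to $\tilde y$, and decompose $z-\tilde y$ as in (3). Suppose that some $\alpha_g\ge\delta$. The direction $g$ is feasible at $\tilde y$, so

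$$\sum_{j\in J^+(g)}g_j\,\tilde c_j(\lfloor\tilde y_j\rfloor+1)\ \ge\sum_{j\in J^-(g)}|g_j|\,\tilde c_j(\lceil\tilde y_j\rceil). \tag{6}$$

This holds for the replaced slopes by optimality, and hence for the original slopes by Lemma 2.

In passing from $z$ to $z-g$, a group $j\in J^+(g)$ loses $g_j$ bits. Their positions are at least

$$z_j-g_j+1\ge\tilde y_j+(\alpha_g-1)g_j+1\ge\lfloor\tilde y_j\rfloor+\delta.$$

A group $j\in J^-(g)$ gains $|g_j|$ bits, whose positions are at most $\tilde y_j$. By (5), the power saved is at least the left side of (6), and the power added is at most the right side. Hence $z-g$ is an optimal solution in the box closer to $\tilde y$, a contradiction.

It follows that $\|z-\tilde y\|_\infty\le D\delta$. Intersect the box with the bounds $|y_j-\tilde y_j|\le D\delta$, rounded inward. The result is valid and has width at most $2D\delta\le K/2$. □

**Lemma 5:** Given the bits of a valid box of width less than $4D$, an optimal $y$ can be found, or infeasibility detected, in $\Lambda$ operations. Here $\Lambda=D^{O(1)}$ if $A$ is TU, and $\Lambda=D^{O(m)}$ in general.

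**Proof:** The box has fewer than $4D^2$ bits. Give each a 0-1 variable, and let $y_j-\ell_j$ be the number of bits chosen from group $j$. The constraints depend only on these numbers, and the first bits of a group are its cheapest. Minimizing the cost of the chosen bits therefore minimizes $F$ in the box. Replacing the costs as in Lemma 2 preserves the optimal choices.

The 0-1 problem has integer right-hand sides, and its columns are copies of columns of $A$. If $A$ is TU, an optimal vertex of its LP relaxation is integral. In general, process the bits one at a time by dynamic programming, keeping the least cost for each value of $B(y_J-\ell)$. The entries of this vector are at most $4D^2\kappa\le4D^3$ in absolute value, so there are at most $(8D^3+1)^m$ states. □

**[Algorithm TF for the Problem MA(A)]**

Input: $a$, $u$, $A$, $b^-$, $b^+$.

1. If $Y$ is empty, report infeasibility. Otherwise run Algorithm WF.
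2. Form the valid box given by Theorem 1.
3. Apply Lemma 4 until the width is less than $4D$.
4. Find $y$ by Lemma 5.

Output: the allocation that takes the first $y_j$ bits of each group $j$, unless infeasibility was detected.

### 3.3 Computational Complexity

We write $\Pi$ for any quantity bounded by $(D\log2N)^{O(1)}$. Since $(D\log 2N)^c\le D^{2c}+(\log2N)^{2c}$, we have $\Pi=O(N)+D^{O(1)}$.

**Lemma 6:** After preprocessing that takes $O(N\log D)+D^{O(1)}$ operations and does not involve $b^-$ or $b^+$, the following tasks are possible.

(a) Suppose a monotone property of $t$ is false at $t_{\min}$, true at $t_{\max}$, and can be tested from the values $W_j(t)$. One can find consecutive breakpoints $\tau'<\tau''$ at which it is false and true, respectively, together with the affine forms of all $W_j$ on $[\tau',\tau'']$. This takes $O(\log(DN))$ tests and $O(N/D^3)+\Pi$ other operations.

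(b) The bit in any given position of any group can be found in $O(N/D^3)+\Pi$ operations.

(c) The allocation corresponding to an integer $y_J$ can be found in $O(N)+\Pi$ operations. The bits of a box of width $K$ can be listed in $O(N+dK)+\Pi$ operations.

**Proof:** Let $q=D^3$. Select at most $q+1$ breakpoints, including $t_{\min}$ and $t_{\max}$, so that at most $2N/q$ breakpoints lie strictly between any two consecutive selected ones. Call these *grid points*, and distribute all breakpoints among the grid points and the intervals between them. Also split the subcarriers into $q$ *buckets* of size at most $\lceil N/q\rceil$, consecutive in the lexicographic order of $(\mu_i,i)$. These steps take $O(N\log q+q)$ operations.

Call subcarrier $i$ *active* at $t$ if $e_i\le t<e_i+u_i$. For each grid point $\tau$ and group $j$, store $W_j(\tau)$ and the number of active subcarriers of $S_j$ in each bucket. The sum of these counts is the right slope of $W_j$ at $\tau$. One pass from left to right builds the tables in $O(N+dq^2)$ operations.

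(a) Use binary search on the grid points to reach one interval. Then repeatedly test the median of the breakpoints strictly inside the current interval. Maintain the values and right slopes of all $W_j$ at the left end. The values and slopes at the median are obtained by scanning the remaining breakpoints, and each test discards at least half of them. The scans take $O(N/q)+\Pi$ operations in total.

(b) For position $k$ of group $j$, apply (a) to the property $W_j(t)\ge k$. The affine form gives the integer $t$ with $W_j(t)<k\le W_j(t+1)$. The required bit has level $t$. Its subcarrier has rank $k-W_j(t)$, in the order of $(\mu_i,i)$, among the subcarriers of $S_j$ active at $t$. Obtain the bucket counts at $t$ from the last grid point not exceeding $t$ by scanning one interval. These counts identify the bucket containing the subcarrier, and selection within that bucket finds it.

(c) If $y_j=0$, the group carries no bits. Otherwise find its $y_j$th bit, with level $t$ and subcarrier $i^*$. Subcarrier $i\in S_j$ receives $\min\{u_i,\max\{0,t-e_i\}\}$ bits, and one more if it is active at $t$ and $(\mu_i,i)\le(\mu_{i^*},i^*)$. To list a box, compute the allocations for $\ell$ and $r$ and list the bits between them. □

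**Lemma 7:** (a) Given the listed bits of a valid box of width $K\le(DN)^{O(1)}$, an optimal $y$ can be found, or infeasibility detected, in $O(dK\log D)+\Pi+\Lambda$ operations.

(b) After the preprocessing of Lemma 6, MA(A) can be solved for any $b^-,b^+$ in $O(N)+\Pi+\Lambda$ operations.

**Proof:** (a) One application of Lemma 4 needs at most $8D$ order statistics from each list. Selecting them and trimming the lists to the new box takes $O(dK\log D)+D^{O(1)}$ operations. The widths decrease geometrically, and Lemma 5 finishes the computation.

(b) In a round of Algorithm WF, first test $h(t_{\min})$. If it is not admissible, apply Lemma 6(a) to the admissibility of $h(t)$. On the resulting interval, the least real $t$ with $h(t)$ admissible is the value of an LP in $(y,t)$. Its matrix is integral, with entries at most $\max\{\kappa,N\}$ in absolute value. Rounding this value up gives $\tau$. Both $\tau$ and $\tau-1$ lie in the interval, so the values needed in Step 3 are available. Altogether Algorithm WF takes $O(dN/D^3)+\Pi$ operations.

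Next apply Lemma 4, obtaining the costs from Lemma 6(b), until the width is at most $N/D^2$ or less than $4D$. The initial width is at most $4D^2N$, so $O(\log D)$ applications suffice. They use $O(D^2\log D)$ queries, and hence $O(N)+\Pi$ operations.

Finally, list the bits of the box, apply (a), and recover the allocation by Lemma 6(c). The width is now at most $\max\{N/D^2,4D\}$, so this takes $O(N)+\Pi+\Lambda$ operations. □

**Theorem 2:** In the model of Section 2, Algorithm TF finds an optimal solution of MA(A) or reports that none exists. The number of operations is

$$O(N\log(m+1))+(m+1)^{O(1)}$$

if $A$ is totally unimodular, and

$$O(Nm\log(2m\Delta))+(2m\Delta)^{O(m^2)}$$

for every integer matrix $A$ with entries at most $\Delta$ in absolute value.

**Proof:** Correctness follows from Theorem 1 and Lemmas 4 and 5. By Lemmas 6 and 7, the total number of operations is $O(N\log D)+D^{O(1)}+\Lambda$. Now substitute (2) and the bounds on $\Lambda$. □

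**Remark:** The unit-cost model does not conceal long numbers. All levels and bounds passed between steps are integers of polynomial length, and costs enter the LPs and the dynamic program only through Lemma 2. Every number therefore has length polynomial in the input length and $D$. For TU matrices the algorithm is thus also polynomial in the bit model.

## 4. Transform Method for RA Problem

### 4.1 Water-filling Solution for RA Problem

First replace each $u_i$ by $\min\{u_i,\lfloor\log_2(1+P/a_i)\rfloor\}$. No feasible solution is lost, and all powers can now be evaluated with numbers of polynomial length. Let $y_s$ be the coordinate of $y_I$ that records the throughput $A_1x$.

Compute an optimal solution $z^0$ of MA(A). If there is none, or if $F(z^0)>P$, then RA(A) is infeasible. Otherwise let $R^*$ denote its optimal value, and put $P'=P-F(z^0)+\tfrac12$. Since powers are integers, an integer point $y$ meets the budget exactly when $F(y)-F(z^0)\le P'$. Choose the integer $T$ with

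$$N2^{T+1}\le P'<N2^{T+2}. \tag{7}$$

Put $h_j=\max\{z^0_j,W_j(T)\}$, and let $v$ be an optimal solution of the LP

$$\max\{y_s:\ y\in Y,\ y_J\le h\}. \tag{8}$$

This LP is feasible because it contains $z^0$.

**Theorem 3:** If RA(A) is feasible, then

$$\lceil v_s\rceil-D\le R^*\le\lfloor v_s\rfloor+9D^2N .$$

**Proof:** For the lower bound, decompose $v-z^0$ as in (3) and let $y=z^0+\sum\lfloor\alpha_g\rfloor g$. This is an integer point of $Y$ with $y_J\le h$ and $y_s\ge v_s-D$. Every bit used by $y$ but not by $z^0$ costs less than $2^T$. On a single subcarrier, such bits cost less than $2^{T+1}$ in total. By (7), $y$ meets the budget.

For the upper bound, let $z$ be an integer point of $Y$ that meets the budget. We first show that

$$z_k\le h_k+9DN\qquad\text{for all }k\in J. \tag{9}$$

Decompose $z-z^0$ as in (3), and consider a circuit with $\alpha_g\ge9N$. Let $p$ and $n$ be the total costs of the bits added and removed in passing from $z^0$ to $z^0+g$. Optimality of $z^0$ gives $p\ge n$.

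For $\beta=0,\dots,8N-1$, let $p_\beta$ and $n_\beta$ be the total costs of the bits removed and added, respectively, in passing from $z-\beta g$ to $z-(\beta+1)g$. In a group $j\in J^-(g)$, the added bits occupy $|g_j|$ distinct positions not exceeding $z^0_j$. Hence $n_\beta\le n$. In a group $k\in J^+(g)$, the removed bits have positions

$$z_k-(\beta+1)g_k+\nu\ \ge\ z^0_k+\nu+N,\qquad\nu=1,\dots,g_k .$$

Lemma 1(c) then gives $p_\beta\ge2p\ge2n_\beta$. The sequence $p_\beta$ is nonincreasing, and $F(z-8Ng)\ge F(z^0)$. Therefore

$$P'\ge F(z)-F(z-8Ng)=\sum_{\beta=0}^{8N-1}(p_\beta-n_\beta)\ge4N\,p_{8N-1}.$$

By (7), $p_{8N-1}<2^T$. For each $k\in J^+(g)$ it follows that $c_k(z_k-8Ng_k+1)<2^T$, and so $z_k\le W_k(T)+8N\kappa$. If $k$ belongs to $J^+(g)$ for no circuit with $\alpha_g\ge9N$, then $z_k\le z^0_k+9DN$. This proves (9).

Now take a new decomposition $z-v=\sum\alpha_gg$ as in (3), and set

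$$y=v+\sum_g\max\{0,\alpha_g-9DN\}\,g\ \in Y.$$

If $y_k>v_k$ for some $k\in J$, then some circuit with $g_k>0$ has $\alpha_g>9DN$. Conformality and (9) give $y_k\le z_k-9DN\le h_k$. In all other groups $y_k\le v_k\le h_k$. Thus $y$ is feasible in (8), so $y_s\le v_s$. Since $\|z-y\|_\infty\le9D^2N$, we obtain $z_s\le v_s+9D^2N$. □

### 4.2 Transform Method for RA Problem

For an integer $R$, let MA$_R$ denote MA(A) with the additional bound $y_s\ge R$. Only $b^-$ changes, so Section 3 applies. We have $R\le R^*$ exactly when MA$_R$ is feasible and has optimal power at most $P$. Theorem 3 therefore permits a binary search. The next lemma allows its later steps to use short lists.

**Lemma 8:** Fix a box and integers $R\le R'$. Let $z$ be optimal for MA$_R$ within the box. If MA$_{R'}$ is feasible within the box, it has an optimal solution $z'$ there with $\|z'-z\|_\infty\le D(R'-R+1)$.

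**Proof:** Choose an optimal $z'$ closest to $z$, and decompose $z'-z$ as in (3). Suppose that some $\alpha_g\ge R'-R+1$. The point $z+g$ lies between $z$ and $z'$, so it is feasible for MA$_R$ in the box.

The point $z'-g$ is feasible for MA$_{R'}$ in the box. This is immediate if $g_s\le0$. If $g_s>0$, it follows from $z'_s-g_s\ge z_s+(\alpha_g-1)g_s\ge R'$.

Separable convexity gives $F(z+g)+F(z'-g)\le F(z)+F(z')$. Since $F(z+g)\ge F(z)$, the point $z'-g$ is optimal and closer to $z$, a contradiction. □

**[Algorithm TF for the Problem RA(A)]**

Input: $a$, $u$, $A$, $b^-$, $b^+$, $P$.

1. Reduce the masks and compute $z^0$. Stop if RA(A) is infeasible.
2. Solve (8), and let $R^-$ and $R^+$ be the bounds of Theorem 3. Compute an optimal solution $z^-$ of MA$_{R^-}$.
3. While $R^-<R^+$, solve MA$_R$ for $R=\lceil(R^-+R^+)/2\rceil$. If it has an optimal solution $z$ with $F(z)\le P$, set $R^-\leftarrow R$ and $z^-\leftarrow z$. Otherwise set $R^+\leftarrow R-1$.

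Output: the allocation corresponding to $z^-$.

**Theorem 4:** In the model of Section 2, this algorithm finds an optimal solution of RA(A) or reports that none exists. It can be implemented with

$$O(N\log(m+1))+(m+1)^{O(1)}$$

operations if $A$, including the throughput row $A_1$, is totally unimodular. It can be implemented with

$$O(Nm\log(2m\Delta))+(2m\Delta)^{O(m^2)}$$

operations for every integer matrix $A$ with entries at most $\Delta$ in absolute value.

**Proof:** Throughout Step 3 we have $R^-\le R^*\le R^+$, and $z^-$ meets the budget with throughput at least $R^-$. The output is therefore optimal. The gap $\rho=R^+-R^-$ is initially at most $10D^2N$, and each test at least halves it.

Perform the preprocessing of Lemma 6 once, after reducing the masks. Use Lemma 7(b) in Steps 1 and 2, and in all tests with $\rho>N/D^3$. There are $O(\log D)$ such calls. Each takes $O(N)+\Pi+\Lambda$ operations, including the evaluation of the power.

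For the remaining tests, maintain a box that contains $z^-$ and is valid for every MA$_R$ with $R^-\le R\le R^+$. Initially it is the full box $0\le y_j\le U_j$. Before each test, intersect it with

$$|y_j-z^-_j|\le D(\rho+1),\qquad j\in J.$$

By Lemma 8, validity is preserved. The box now has width at most $2D(\rho+1)$, and so at most $2D^2(\rho+1)$ bits.

After the first intersection, list these bits and compute the power at the lower corner of the box. This takes $O(N)+\Pi$ operations. After each later intersection, trim the lists by selection and update that power, in time linear in the previous list length.

Solve each test by applying Lemma 7(a) to a copy of the lists. The solution lies in the box, so the invariant is maintained. Its power is the power at the lower corner plus the costs of the chosen listed bits. One test thus takes $O(D^2(\rho+1)\log D)+\Pi+\Lambda$ operations. Since $\rho\le N/D^3$ and $\rho$ decreases geometrically, these tests and the trimming together take $O(N)+\Pi+O(\Lambda\log2N)$ operations.

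The total is $O(N\log D)+\Pi+O(\Lambda\log(2DN))$. Because $\Lambda\log(2DN)\le\Lambda^2+\log^2(2DN)$, the stated bounds follow from (2) and Lemma 5. □

**Remark:** The bound on the length of numbers given after Theorem 2 holds here as well. For $A=(1,\dots,1)$, Theorems 2 and 4 give $O(N)$ operations, which recovers the bound of [2].

## 5. Conclusion

For the power function (1), exact MA and RA loading in time independent of the number of bits is possible under arbitrary integer rate constraints. The running time is linear in $N$ for fixed $m$ and $\Delta$, and polynomial in $N$ and $m$ for totally unimodular matrices. Without a restriction on the matrix, polynomial dependence on $m$ would imply P = NP, since MA(A) contains 0-1 integer feasibility.

We have not optimized the exponents of the additive terms, and the specialized methods collected in [3] remain preferable for laminar systems with many rows. It is open whether the factor $\log(m+1)$ in the totally unimodular case can be removed.
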